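# BOOTSTRAPPING THE EMPIRICAL MEASURE OF MONOTONE SETS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Consider a sample of size $n$ from a Hölder continuous density on the unit square. The empirical process indexed by monotone sets has no Gaussian limit, and its supremum diverges. We find the limit distribution of the centered supremum. We then prove that Efron's bootstrap, with resample size comparable to $n$, reproduces both this distribution and the divergent centering, the latter to within $o(1)$. Bootstrap confidence bands over all monotone sets are therefore asymptotically exact, whereas bands from subsamples of size $n^\gamma$, $0<\gamma<1$, have coverage tending to zero. We also show that the centering is asymptotic to a constant multiple of $(\log n)^{3/4}$, and obtain a central limit theorem for the up-right matching of uniform samples.

*Key words and phrases.* Bootstrap, confidence band, lower layers, non-Donsker class, up-right matching.

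## 1. Introduction and discussion

Csörgő and Mason (1989) set out a program for justifying confidence bands obtained from the bootstrap of Efron (1979). The estimation error and its bootstrapped version are approximated by independent copies of a bounded Gaussian process, and correct limiting coverage follows. For them coverage was the aim and the approximations were a means. One of their main objects was the empirical process indexed by monotone functions, and they observed after their Theorem 3.1 that its approximation remains informative when the suprema diverge. They also noted that their method is confined to the real line. We take up the next case, monotone functions of two variables. Here the supremum does diverge, and there is no bounded Gaussian limit with which to compare it.

Let $S=[0,1]^2$ have the coordinatewise order, and let $\mathscr L$ be the class of *lower sets*, those $A\subseteq S$ for which $z'\le z\in A$ implies $z'\in A$. Let $X_1,X_2,\dots$ be independent with a law $P$ whose density satisfies

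$$|f(z)-f(z')|\le C|z-z'|^\beta,\qquad z,z'\in S,\tag{1.1}$$

for some $0<\beta\le1$. The density may vanish. Write $P_n$ for the empirical measure and $\tilde P_{m,n}$ for the empirical measure of $m$ independent draws from $P_n$. Put

$$\alpha_n=n^{1/2}(P_n-P),\qquad \alpha_{m,n}=m^{1/2}(\tilde P_{m,n}-P_n).$$

Fix a Lipschitz function $w:[0,1]\to(0,\infty)$ and set

$$D_n=\sup_{A\in\mathscr L}\frac{|\alpha_n(A)|}{w(P_n(A))},\qquad D_{m,n}=\sup_{A\in\mathscr L}\frac{|\alpha_{m,n}(A)|}{w(P_n(A))}.\tag{1.2}$$

If $c_{m,n}$ is the conditional $(1-\alpha)$-quantile of $D_{m,n}$ given the sample, the bootstrap band asserts that

$$|P(A)-P_n(A)|\le c_{m,n}n^{-1/2}w(P_n(A))\quad\text{for all }A\in\mathscr L.\tag{1.3}$$

With $w\equiv1$ this is equivalent to a band of constant width for the means of all monotone functions from $S$ to $[0,1]$, the functions that define bivariate stochastic order. The choice $w(p)=(p(1-p)+\tau)^{1/2}$, $\tau>0$, gives a regularized standardized band.

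The existing theory gives little reason to trust (1.3). Although $\mathscr L$ is a Glivenko–Cantelli class [Blum (1955)], it is not a Donsker class [Dudley (1982)]. By Giné and Zinn (1990), the bootstrapped process therefore has no tight Gaussian limit. For the uniform law, the order of the supremum is $(\log n)^{3/4}$, by the work on matching of Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989) and Coffman and Shor (1991). Its fluctuations are bounded in probability. Correct coverage thus requires two divergent quantities, generated by different kinds of noise, to agree up to $o(1)$. The bootstrap theorems of Chernozhukov, Chetverikov and Kato (2016) allow divergent suprema, but rest on a Gaussian comparison process that is bounded for each $n$. On $\mathscr L$ that process is almost surely unbounded.

We show that the band is nevertheless exact. To describe the result, use the coordinates $u=x-y$ and $s=x+y$. To each $A\in\mathscr L$ belongs a unique 1-Lipschitz function $h_A$ on $[-1,1]$, with $h_A(\pm1)=1$, such that within $S$

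$$\{s<h_A(u)\}\subseteq A\subseteq\{s\le h_A(u)\}.$$

We call its graph the *path* of $A$. With $z_A(u)$ denoting the point of the path at $u$, define

$$J(A)=\frac12\int_{-1}^1 f(z_A(u))^{1/2}\bigl(1-h_A'(u)^2\bigr)^{1/2}du,\qquad J_w=\max_{A\in\mathscr L}\frac{J(A)}{w(P(A))}.\tag{1.4}$$

Let $\mathscr O$ be the class of maximizers, and let $G$ be the centered Gaussian process with covariance $P(A\cap A')-P(A)P(A')$. We construct one numerical sequence $a_n$, depending on neither $f$ nor $w$, such that under (1.1)

$$D_n-J_wa_n\to_{\mathscr D}\max_{A\in\mathscr O}\frac{|G(A)|}{w(P(A))}.\tag{1.5}$$

If $m/n$ stays between two positive constants, the same holds conditionally for $D_{m,n}$, *with the same centering*, and (1.3) has limiting coverage $1-\alpha$. These are Theorems 3.1 and 3.2. Theorem 5.1 shows that $a_n/(\log n)^{3/4}$ has a finite positive limit. To our knowledge neither the limit law nor the existence of this constant was known, even for the uniform distribution.

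The closest recent work concerns curves in white noise. Following Ding and Wirth (2023), Otto, Palmieri and Wagner (2025) proved that a leading constant exists for a linearized variational problem. Cheng, Otto and Palmieri (2026) and Cheng, Otto, Palmieri and Wachtel (2026) obtained leading-order asymptotics for an isoperimetric ratio and for min–max matching. Leading-order results leave an error $o((\log n)^{3/4})$, while coverage requires $o(1)$. We borrow from this literature the decomposition of a curve into polygons at successive scales, which goes back to Leighton and Shor, and the vertical rescaling used in Section 5. The functional $J$ is the one found by Deuschel and Zeitouni (1995) for longest monotone subsequences. The use of area-preserving rescalings of rectangles goes back to Hammersley (1972).

The proof rests on two observations, both in Section 2. First, the expected maximum of white noise over staircases with $N$ corners diverges, but increases by only $o(1)$ when $N$ is doubled. Second, whatever a lower set gains from the non-Gaussian noise at the finest scales, a staircase can gain from white noise if it is allowed more corners. The empirical supremum is therefore trapped between two Gaussian maxima whose difference tends to zero. No approximation of the whole process is needed.

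Section 3 passes to general densities. Section 4 gives applications and shows that the conclusion can fail for singular laws, for small subsamples and in higher dimensions. Section 5 treats the centering constants, and the Appendix removes a Poissonization. Conditional convergence is always in probability. Our error bounds are small negative powers of $\log n$, and we make no claim about moderate sample sizes.

## 2. Approximations to the supremum in the uniform case

Throughout, $\lambda=\log n$, $|E|$ is the area of $E$, and $c,C$ are positive constants that may change from line to line. We write $Y=O_*(\varepsilon)$ if $(E|Y|^q)^{1/q}\le C_q\varepsilon$ for every $q\ge1$. Rectangles have sides parallel to the axes.

For $z=(x,y)$ let $Q_z=[0,x]\times[0,y]$. Let $\mathscr S_N$ be the class of unions of at most $N-1$ such quadrants, called *staircases*, and let $T=\{x+y\le1\}\subset S$. For a rectangle $R$, the images of $\mathscr S_N$ and $T$ under the coordinatewise increasing affine map of $S$ onto $R$ are $\mathscr S_N(R)$ and $T_R$. If $A\in\mathscr S_N$, then $A\cap R\in\mathscr S_N(R)$. Suprema of our point processes over $\mathscr L$ may be restricted to staircases with rational corners, and so are measurable.

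Let $W$ be white noise on $S$, in a version that is finitely additive on polygons and continuous in their vertices. Define

$$M_N(R)=\sup_{A\in\mathscr S_N(R)}W(A),\qquad M_N=M_N(S),\qquad v(N)=EM_N,$$

and

$$a_n=v(\lceil n^{1/2}\rceil).\tag{2.1}$$

The function $v$ is finite and nondecreasing, and $M_N(R)=_{\mathscr D}|R|^{1/2}M_N$.

We use Gaussian concentration in the following form [see Boucheron, Lugosi and Massart (2013)]. If each $Y_i$ is the supremum of a bounded Gaussian process with variances at most $\sigma^2$, then for all real $r$,

$$Ee^{r(Y_i-EY_i)}\le e^{r^2\sigma^2/2},\qquad E\max_{i\le p}|Y_i-EY_i|\le\sigma(2\log 2p)^{1/2}.\tag{2.2}$$

THEOREM 2.1. *For $N\ge1$,*

$$v(2N)^2\ge v(N)^2+(2\pi)^{-1},\tag{2.3}$$

*and for $N\ge2$,*

$$v(2N)-v(N)\le Cv(N)^{-1/6},\tag{2.4}$$

$$M_N=v(N)+W(T)+O_*\bigl(v(N)^{-1/5}\bigr).\tag{2.5}$$

PROOF. For $z=(x,y)$ we have

$$M_{2N}\ge Y(z):=W(Q_z)+M_N([0,x]\times[y,1])+M_N([x,1]\times[0,y]).$$

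Take $z_\pm=((1\pm r)/2,(1\pm r)/2)$, where $0\le r\le1$. The four rectangles involved have the same area $(1-r^2)/4$, so their maxima have the same conditional expectation given $W(S)$. Hence

$$E\{Y(z_+)-Y(z_-)\mid W(S)\}=rW(S),$$

and therefore

$$v(2N)\ge EY(z_+)+\tfrac12E|Y(z_+)-Y(z_-)|\ge(1-r^2)^{1/2}v(N)+r(2\pi)^{-1/2}.$$

Maximizing over $r$ gives (2.3). In particular $v(N)\to\infty$, and it suffices to prove the other assertions for large $N$.

Put $v=v(N)$ and divide $S$ into square cells of side $\eta=1/\lceil v^4\rceil$. Fix a cell with lower left corner $z=(x,y)$. A staircase whose path meets the cell contains the interior of $Q_z$ and misses $(x+\eta,1]\times(y+\eta,1]$. The rest of $S$ consists of

$$R'=[0,x]\times[y+\eta,1],\qquad R''=[x+\eta,1]\times[0,y]$$

and three rectangles of area at most $\eta$. Let $\mathscr C\subseteq\mathscr S_N$ be a class of such staircases whose traces on $R'$ and $R''$ belong, up to null sets, to $\mathscr S_{N'}(R')$ and $\mathscr S_{N'}(R'')$. The elementary inequality

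$$(x(1-y))^{1/2}+(y(1-x))^{1/2}\le1-\tfrac12(x+y-1)^2$$

gives

$$E\sup_{\mathscr C}W\le\bigl(1-\tfrac12(x+y-1)^2\bigr)v(N')+3/v.\tag{2.6}$$

The choice $N'=N$ is always allowed.

Set $\varepsilon=v^{-2/5}$. Let $M'$ be the supremum of $W$ over those $A\in\mathscr S_N$ with $\sup|h_A-1|\le\varepsilon$, and let $M''$ be the supremum over the others. Each path of the second kind meets a cell with $|x+y-1|\ge\varepsilon/2$. By (2.6) and (2.2),

$$EM''\le v-\tfrac18v^{1/5}+C(\log v)^{1/2}\le v-\tfrac19v^{1/5}.$$

Thus the first class is nonempty, and (2.2) gives

$$\Pr\{M''=M_N\}\le2\exp(-cv^{2/5}).$$

The difference $M_N-M'$ is $O_*(v)$ and vanishes off this event. By the Cauchy–Schwarz inequality,

$$M_N-M'=O_*(1/v).\tag{2.7}$$

In the first class $|A\triangle T|\le\varepsilon$. Hence (2.2) applies to $M'-W(T)$ with $\sigma^2=\varepsilon$, and (2.5) follows.

For (2.4), repeat the construction with $2N$ in place of $N$, so that now $v=v(2N)$. Write a staircase as $\bigcup_{i<2N}Q_{z_i}$, listing its outer corners in order along the path and allowing repetitions. Classify the staircases entering $M'$ by a cell containing the middle corner $z_N$. Each class satisfies (2.6) with $N'=N$. Subtracting $W(T)$ and applying (2.2) gives

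$$EM'\le v(N)+3/v+C(\varepsilon\log v)^{1/2}.$$

Together with (2.7), this proves (2.4). □

Iterating (2.3) and (2.4), we obtain for $2\le N\le N'$

$$c(\log N)^{1/2}\le v(N)\le C(\log N)^{11/12},\qquad v(N')-v(N)\le C\frac{1+\log(N'/N)}{(\log N)^{1/12}}.\tag{2.8}$$

Next we describe a discretization of paths. Fix an even integer $K$ and an integer $\Lambda\ge1$, and put $\delta=2/(K\Lambda)$ and $u_i=-1+2i/K$. Given $A\in\mathscr L$, let $z_i$ be the point with $u=u_i$ and $s=\delta\lfloor h_A(u_i)/\delta\rfloor$. Since $1$ and $2/K$ are multiples of $\delta$, the broken line through $z_0,\dots,z_K$ is again a path. The closed set $B$ below it is the *$(K,\Lambda)$-polygon* of $A$. There are at most $(2\Lambda+1)^K$ such polygons.

To $B$ we attach the staircase $\underline B=\bigcup_{0<i<K}Q_{z_i}\in\mathscr S_K$ and the rectangles $R_i$ with opposite corners $z_{i-1},z_i$. Let $R_i^+$ be obtained by moving the top and right sides of $R_i$ outwards by $\delta/2$, within $S$, and put

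$$H_i=(R_i^+\setminus R_i)\cap\{u_{i-1}\le u<u_i\}.$$

The width and height of $R_i$ add up to $2/K$, so

$$|R_i|\le K^{-2},\qquad|R_i^+\setminus R_i|\le3K^{-2}\Lambda^{-1}.\tag{2.9}$$

Note that $R_i^+\setminus R_i$ is a union of two rectangles. Apart from finitely many segments determined by $B$, we have the disjoint unions

$$B=\underline B\cup\bigcup_iT_{R_i},\qquad A=\underline B\cup\bigcup_i(A\cap R_i)\cup\bigcup_i(A\cap H_i).\tag{2.10}$$

To see the second, note that the path of $A$ passes through points $z_i+(\epsilon_i,\epsilon_i)$ with $0\le\epsilon_i<\delta/2$. Hence $A$ contains the interior of $\underline B$, and no point of $A$ with $u_{i-1}\le u\le u_i$ lies above or to the right of $R_i^+$. A point with such $u$ that lies to the left of or below $R_i$ belongs to $Q_{z_{i-1}}$ or $Q_{z_i}$.

Conversely, adding arbitrary lower sets of the $R_i$ to $\underline B$ produces a lower set whose polygon is $B$.

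We now introduce the processes to be approximated. Let $\{Y_i\}$ be a Poisson process on $S$ with intensity $tf$, where for the moment $f$ is any bounded nonnegative function. Attach independent marks $\xi_i$ distributed as $\xi$. We call

$$Z(E)=t^{-1/2}\Bigl\{\sum_i\xi_i1_E(Y_i)-tE\xi\int_Ef\Bigr\}$$

the *noise with parameters* $(t,f,\xi)$. Put

$$\|Z\|_E=\sup_{A\in\mathscr L}|Z(A\cap E)|,\qquad\|\xi\|_{2,1}=\int_0^\infty\Pr\{|\xi|>r\}^{1/2}dr.$$

If $E\xi^2\le1$, Talagrand's inequality for Poisson processes [Reynaud-Bouret (2003)] states that for $x>0$,

$$\Pr\Bigl\{\|Z\|_E>2E\|Z\|_E+C\Bigl(x\int_Ef\Bigr)^{1/2}+C\|\xi\|_\infty xt^{-1/2}\Bigr\}\le e^{-x}.\tag{2.11}$$

The following crude bound on the mean is standard.

LEMMA 2.1. *If $E$ is a Borel subset of a rectangle $R$ and $\sigma^2\ge|R|\sup_Rf$, then*

$$E\|Z\|_E\le C\|\xi\|_{2,1}\,\sigma\log(2+t\sigma^2).$$

PROOF. Adding independent centered noise increases the expected supremum, so we may assume that $E=R$ and that $f$ is constant. Rescale $R$ to $S$ and write

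$$\xi=\int_0^\infty(1\{\xi>r\}-1\{\xi<-r\})\,dr.$$

It is then enough to prove $E\sup_A|\Pi(A)|\le C\tau^{1/2}\log(2+\tau)$ for a centered Poisson process $\Pi$ of constant intensity $\tau$. For $\tau\le1$ the left side is at most $2\tau$.

For $\tau>1$, let $A_j$ be the union of the dyadic squares of side $2^{-j}$ contained in $A$. It has at most $4^{2^j}$ possible values. Also, $A\setminus A_j$ lies in a set of area at most $2^{1-j}$ determined by $A_j$. Bernstein's inequality gives

$$E\max_A|\Pi(A_{j+1}\setminus A_j)|\le C(\tau^{1/2}+2^j).$$

Sum these bounds up to the first $j$ with $2^j\ge\tau^{1/2}$. At that level the same inequality bounds the expected largest number of points in the enclosing sets by $C\tau^{1/2}$, which controls the remainder. □

Call a mark *admissible* if, for a fixed constant $b\ge1$,

$$E\xi^2=1,\qquad\|\xi\|_{2,1}\le b,\qquad|\xi|\le\lambda^2,\qquad\xi\text{ has at most }2\lambda^4\text{ values}.\tag{2.12}$$

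Its law may depend on $n$, and its mean need not be zero.

THEOREM 2.2. *Let $Z$ have parameters $(t,1,\xi)$, where $\xi$ is admissible and $n\lambda^{-b}\le t\le bn$. Then, for large $n$ and with constants depending only on $b$,*

$$\sup_{A\in\mathscr L}Z(A)=a_n+Z(T)+O_*(\lambda^{-1/40}).$$

PROOF. We use the theorem of Tusnády (1977), proved in detail by Castelle and Laurent-Bonvalot (1998). For $k\ge2$ it provides $k$ independent uniform points in $S$, with counting measure $\mathcal N_k$, and a tied-down Brownian sheet $W^\circ$ such that

$$\Pr\Bigl\{\sup_z\bigl|\mathcal N_k(Q_z)-k|Q_z|-k^{1/2}W^\circ(Q_z)\bigr|>(C\log k+x)\log k\Bigr\}\le Ce^{-cx}.$$

By Komlós, Major and Tusnády (1975), a Poisson variable $\nu$ of mean $\tau$ and a standard normal variable $\zeta$ can be coupled so that $\nu-\tau-\tau^{1/2}\zeta=O_*(\log(2+\tau))$. Given this pair, apply Tusnády's coupling with $k=\nu$, using any coupling if $\nu\le1$. Then $W^\circ$ is independent of $\zeta$, so $W^\circ+\zeta|\cdot|$ is white noise. Also $\nu^{1/2}-\tau^{1/2}=O_*(1)$. A centered Poisson process of intensity $\tau$ is therefore within $O_*(\log^2(2+\tau))$ of $\tau^{1/2}$ times white noise, uniformly over quadrants.

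Do this independently for each value of $\xi$, and add the results with these values as coefficients. By (2.12) we obtain a white noise $W$ with

$$\sup_z|Z(Q_z)-W(Q_z)|=O_*(\lambda^8t^{-1/2}).$$

Choose

$$K=2\lceil t^{1/2}\lambda^{-9}\rceil,\qquad\Lambda=\lceil\lambda^4\rceil,\qquad L=\lceil\exp(\lambda^{1/18})\rceil.$$

The indicator of a set in $\mathscr S_K$ is a signed sum of at most $2K$ indicators of quadrants. Hence

$$\Upsilon:=\sup_{\mathscr S_K}|Z-W|=O_*(\lambda^{-1}),\qquad\sup_{\mathscr L}Z\ge M_K-\Upsilon.\tag{2.13}$$

For an upper bound, fix a $(K,\Lambda)$-polygon $B$. Put $\ell=\sum_i|R_i|^{1/2}\le1$ and $E_B=\bigcup_i(R_i\cup H_i)$. Since $t/K^2\le\lambda^{18}$, Lemma 2.1 and (2.9) give

$$E\|Z\|_{E_B}\le C(\ell+\Lambda^{-1/2})\log\lambda,\qquad|E_B|\le(\ell+3/\Lambda)/K.$$

Apply (2.11) with $x=K\log(2\Lambda+1)+\lambda^2\le CK\log\lambda$. Outside an event of probability $e^{-\lambda^2}$, simultaneously for all $B$,

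$$\|Z\|_{E_B}\le C(\ell^{1/2}+\lambda^{-2})\log\lambda.\tag{2.14}$$

The sum $\sum_iM_L(R_i)$ is a Gaussian supremum with mean $\ell v(L)$ and variances at most $\sum_i|R_i|\le\ell/K$. By (2.2), outside another event of probability $e^{-\lambda^2}$, for all $B$,

$$\sum_iM_L(R_i)\ge\ell v(L)-C(\ell\log\lambda)^{1/2}.\tag{2.15}$$

Moreover $W(\underline B)+\sum_iM_L(R_i)\le M_{KL}$. Thus, off the two events, every lower set $A$ with polygon $B$ satisfies

$$\begin{aligned}Z(A)&\le W(\underline B)+\Upsilon+\|Z\|_{E_B}\\&\le M_{KL}+\Upsilon-\ell v(L)+C(\ell^{1/2}+\lambda^{-2})\log\lambda\\&\le M_{KL}+\Upsilon+C(\log\lambda)^2/v(L)+C/\lambda.\end{aligned}\tag{2.16}$$

The last step maximizes over $\ell$, so the bound does not depend on $B$.

By (2.8), $v(L)\ge c\lambda^{1/36}$, and both $v(K)$ and $v(KL)$ equal $a_n+O(\lambda^{-1/36})$. By (2.5), both $M_K$ and $M_{KL}$ therefore equal $a_n+W(T)+O_*(\lambda^{-1/36})$. The exceptional events are negligible in every moment, since all the variables involved are $O_*(\lambda)$. Hence (2.13) and (2.16) prove the assertion with $W(T)$ in place of $Z(T)$.

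Finally, $T$ differs from a member of $\mathscr S_K$ by a fixed set of area $1/(2K)$. This gives $Z(T)-W(T)=O_*(\lambda^{-1})$. □

The conclusion of Theorem 2.2 involves only $Z$, so it holds on any probability space.

## 3. The general bootstrapped empirical process in the plane

Assume (1.1) from now on. Constants may depend on $f$ and $w$, and we abbreviate $w(P(A))$ to $w(A)$. Let $D_n^\pm$ and $D_{m,n}^\pm$ be the suprema in (1.2) with the absolute value replaced by the sign $\pm$. Put

$$V^\pm=\max_{A\in\mathscr O}\frac{\pm G(A)}{w(A)}.$$

THEOREM 3.1. *Assume (1.1), and let $w$ be positive and Lipschitz on $[0,1]$. Then $J_w>0$, the class $\mathscr O$ is nonempty and compact in $L^2(P)$, and $G$ has a continuous version on $\mathscr O$. With $a_n$ as in (2.1),*

$$(D_n^+-J_wa_n,\ D_n^--J_wa_n)\to_{\mathscr D}(V^+,V^-).$$

THEOREM 3.2. *Suppose in addition that $C_1m\le n\le C_2m$ for positive constants $C_1,C_2$. Then the conditional law of $(D_{m,n}^+-J_wa_n,\ D_{m,n}^--J_wa_n)$ given $X_1,\dots,X_n$ converges weakly in probability to the law of $(V^+,V^-)$. Furthermore,*

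$$\sup_x\bigl|\Pr\{D_{m,n}\le x\mid X_1,\dots,X_n\}-\Pr\{D_n\le x\}\bigr|\to_{\Pr}0,$$

*and for each $0<\alpha<1$ the probability of (1.3) tends to $1-\alpha$.*

*The same conclusions hold if $\alpha_{m,n}$ is replaced by the multiplier process*

$$n^{-1/2}\sum_{i=1}^n\xi_i\{1_A(X_i)-P_n(A)\},\tag{3.1}$$

*where the $\xi_i$ are i.i.d., independent of the sample, with mean $0$, variance $1$ and $Ee^{c|\xi_1|}<\infty$ for some $c>0$.*

The proofs require three lemmas. For $j\ge1$ let $\pi_jA$ be the $(2^j,2^j)$-polygon of $A$, and let $\mathscr P_j=\pi_j\mathscr L$. Then

$$\log\#\mathscr P_j\le Cj2^j,\qquad\sup|h_A-h_{\pi_jA}|\le C2^{-j}.$$

Put $\theta=2^{-\beta/2}$. Reading the maximum in (1.4) as a supremum for now, define the deficit

$$g(A)=J_ww(A)-J(A)\ge0.$$

The first lemma says that sets with a small deficit are unusually close to their polygons.

LEMMA 3.1. *The deficit is lower semicontinuous under uniform convergence of paths. For all $A\in\mathscr L$ and $j\ge1$,*

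$$g(\pi_jA)\le g(A)+C\theta^j,\tag{3.2}$$

$$P(A\triangle\pi_jA)\le C2^{-j}\bigl(g(A)+\theta^j\bigr)^{1/2}.\tag{3.3}$$

PROOF. On $[u_{i-1},u_i]$, let $p_i$ be the average of $h_A'$ and let $e_i^2$ be the average of $(h_A'-p_i)^2$. Put $f_i=f(z_i)$. The function $(1-p^2)^{1/2}+p^2/2$ is concave. By Jensen's inequality, the average of $(1-h_A'^2)^{1/2}$ is therefore at most $(1-p_i^2)^{1/2}-e_i^2/2$.

The slope of $h_{\pi_jA}$ on this interval differs from $p_i$ by at most $2^{-j}$. On and between the two paths, $|f-f_i|\le C\theta^{2j}$. Since the square root is Hölder continuous with exponent $1/2$,

$$J(\pi_jA)-J(A)\ge c2^{-j}\sum_if_i^{1/2}e_i^2-C\theta^j.\tag{3.4}$$

As $|w(\pi_jA)-w(A)|\le C2^{-j}$, this gives (3.2).

Because $g(\pi_jA)\ge0$, the left side of (3.4) is at most $g(A)+C2^{-j}$. Thus

$$2^{-j}\sum_if_i^{1/2}e_i^2\le C(g(A)+\theta^j).$$

On the $i$th interval the two paths differ by at most $C2^{-j}(e_i+2^{-j})$. Hence

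$$P(A\triangle\pi_jA)\le C4^{-j}\sum_i(f_i+\theta^{2j})(e_i+2^{-j}).$$

Now $e_i\le1$ and $f_i\le Cf_i^{1/4}$, so the Cauchy–Schwarz inequality gives (3.3).

Finally, let $J_j(A)$ be the value of $J$ at the unrounded linear interpolant of $h_A$ on the same nodes. It is continuous in $h_A$. The argument for (3.4) gives $J\le J_j+C\theta^j$. Also $J_j(A)\to J(A)$, because the slopes converge almost everywhere. Thus $J$ is an infimum of continuous functions, and $g$ is lower semicontinuous. □

The space of paths is compact. Hence $\mathscr O=\{g=0\}$ is nonempty and compact, and sets whose deficits tend to zero approach $\mathscr O$. By (3.3), $\mathscr O$ is covered by $\exp(Cj2^j)$ balls in $L^2(P)$ of radius $C2^{-j/2}\theta^{j/4}$. Since $\sum_jj^{1/2}\theta^{j/4}<\infty$, the entropy criterion of Dudley (1967) makes $G$ continuous on $\mathscr O$.

A path containing a segment of slope $-1$ in $\{f>0\}$ has positive $J$, so $J_w>0$. Every optimal path must then meet $\{f>0\}$ in the interior of $S$. It follows that $0<P(A)<1$ for $A\in\mathscr O$.

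In the next two lemmas $Z$ has parameters $(n,f,\xi)$, with $\xi$ admissible. Let $\kappa$ be the least integer with $\theta^\kappa\le\lambda^{-2}$, and put $K=2^\kappa$. Then $\lambda^4\le K\le2\lambda^{4/\beta}$.

LEMMA 3.2. *Uniformly in $B\in\mathscr P_\kappa$,*

$$\sup\{Z(A):\pi_\kappa A=B\}=a_nJ(B)+Z(B)+o_{\Pr}(1).$$

PROOF. Let $R$ be one of the rectangles of a polygon in $\mathscr P_\kappa$, and let $H$ be its companion set in (2.10). There are at most $CK^4$ such pairs. Put $f_R=\min_Rf$ and $\sigma^2=f_R|R|\le CK^{-2}$. By thinning, write $Z=Z'+Z''$ on $R$, where the two noises have densities $f_R$ and $f-f_R\le C\lambda^{-4}$. Lemma 2.1, (2.11) and (2.9) give

$$\|Z''\|_R+\|Z\|_H=O_*(\lambda^{-1}K^{-1}).$$

If $\sigma\ge\lambda^{-2}K^{-1}$, rescale $R$ to $S$ and apply Theorem 2.2 with $t=n\sigma^2$. This yields

$$\sup_AZ'(A\cap R)=\sigma a_n+Z'(T_R)+O_*(\lambda^{-1/40}K^{-1}).$$

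For smaller $\sigma$ the relation remains true, because the supremum, $\sigma a_n$ and $Z'(T_R)$ are each $O_*(\lambda^{-1}K^{-1})$.

The contribution $J_R$ of the diagonal of $R$ to $J(B)$ is $\sigma+O(\lambda^{-2}K^{-1})$. Since $a_n\le C\lambda$, we obtain

$$\Bigl|\sup_AZ(A\cap R)-a_nJ_R-Z(T_R)\Bigr|+\|Z\|_H=O_*(\lambda^{-1/40}K^{-1}).$$

The number of pairs $(R,H)$ is at most a fixed power of $\lambda$. Using a sufficiently high moment, the maximum of the left side over all pairs is $o_{\Pr}(K^{-1})$. Sum over the $K$ rectangles of $B$, and use (2.10) and its converse. □

Choose $A_1,A_2,\dots$ dense in $\mathscr O$, and put $Z^\circ(A)=Z(A)-P(A)Z(S)$.

LEMMA 3.3. *For $Y_n=Z^\circ$ and every $\varepsilon>0$,*

$$\lim_{r\to\infty}\limsup_{n\to\infty}\Pr\Bigl\{\Bigl|\sup_{A\in\mathscr L}\frac{Y_n(A)}{w(A)}-J_wa_n-\max_{l\le r}\frac{Y_n(A_l)}{w(A_l)}\Bigr|>\varepsilon\Bigr\}=0.\tag{3.5}$$

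PROOF. We have $\|Z\|_S=O_{\Pr}(\lambda)$ and $P(A\triangle\pi_\kappa A)\le C/K$. Lemma 3.2 therefore gives

$$\sup_A\frac{Z^\circ(A)}{w(A)}-J_wa_n=\max_{B\in\mathscr P_\kappa}\frac{Z^\circ(B)-a_ng(B)}{w(B)}+o_{\Pr}(1).\tag{3.6}$$

Put $B_l=\pi_\kappa A_l$. By (3.2), $a_ng(B_l)\to0$. Also $w(B_l)\to w(A_l)$, and $Z^\circ(B_l)-Z^\circ(A_l)\to0$ in mean square. This proves the lower bound in (3.5).

For the upper bound, fix $j_0$. Apply Bernstein's inequality and a union bound. For large $n$, on an event of probability at least $1-2^{1-j_0}$,

$$|Z(B)-Z(B')|\le C\{j2^jP(B\triangle B')\}^{1/2}+n^{-1/4}\tag{3.7}$$

for all $j_0\le j\le\kappa$ and all $B,B'\in\mathscr P_j\cup\mathscr P_{j+1}$. We work on this event. Apply (3.7) to $\pi_jB$ and $\pi_{j+1}B$, use (3.3), and sum over $j$. For every $B\in\mathscr P_\kappa$ we get

$$|Z(B)-Z(\pi_{j_0}B)|\le C\kappa^{3/2}g(B)^{1/4}+C\eta(j_0)+o(1),\tag{3.8}$$

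where $\eta(j_0)=\sum_{j\ge j_0}j^{1/2}\theta^{j/4}$.

The class $\mathscr P_{j_0}$ contains $S$ and a null set. By (3.7), $|Z|\le C(j_02^{j_0})^{1/2}$ on it. Since $g$ is bounded, (3.8) shows that $|Z^\circ|\le C\kappa^{3/2}$ on $\mathscr P_\kappa$ for large $n$. Comparison with $B_1$ shows that the maximum in (3.6) is attained in

$$\mathscr B_n=\{B\in\mathscr P_\kappa:a_ng(B)\le\kappa^2\}.$$

On $\mathscr B_n$ the first term on the right of (3.8) tends to zero uniformly, because $\kappa=O(\log\lambda)$ and $a_n\ge c\lambda^{1/2}$.

The deficits on $\mathscr B_n$ also tend to zero uniformly. By compactness there is an $r=r(j_0)$ such that, for large $n$, each $B\in\mathscr B_n$ satisfies $P(B\triangle B_l)\le4^{-j_0}$ for some $l\le r$. By (3.3),

$$P(\pi_{j_0}B\triangle\pi_{j_0}B_l)\le C2^{-j_0}\theta^{j_0/2}.$$

Now (3.7) and (3.8) give $|Z(B)-Z(B_l)|\le C\eta(j_0)+o(1)$. Replacing $P(B)$ by $P(B_l)$ in the centering and in the weight costs at most $C4^{-j_0}(j_02^{j_0})^{1/2}\le C\eta(j_0)$. The maximum in (3.6) is thus at most

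$$\max_{l\le r}\frac{Z^\circ(B_l)}{w(B_l)}+C\eta(j_0)+o(1).$$

Letting $j_0\to\infty$ completes the proof. □

PROOF OF THEOREMS 3.1 AND 3.2. Let $Y_n$ be $\alpha_n$, $\alpha_{m,n}$ or the process (3.1). By the Proposition in the Appendix, $Y_n$ is uniformly within $o_{\Pr}(1)$ of a process $Z^\circ$ with admissible marks. Changing the sign of the marks preserves admissibility, so (3.5) holds for both $Y_n$ and $-Y_n$. Replacing $w(P(A))$ by $w(P_n(A))$ changes the suprema by $O_{\Pr}(\lambda^2n^{-1/2})$.

For fixed $r$, the vector $(\alpha_n(A_l))_{l\le r}$ converges in law to $(G(A_l))_{l\le r}$. Since $G$ is continuous on $\mathscr O$, letting $r\to\infty$ proves Theorem 3.1.

For the two resampled processes, Lindeberg's theorem gives the same finite-dimensional convergence conditionally, for almost every sample sequence. The conditional probability of the event in (3.5) is controlled through its expectation by Markov's inequality. Letting $n\to\infty$ and then $r\to\infty$ proves the asserted conditional weak convergence.

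The variable $V^+\vee V^-$ is the norm of a nonzero centered Gaussian element of the separable space $C(\mathscr O)$. Its support starts at zero, where it has no atom. By Tsirel'son (1975), the law of a Gaussian supremum can have an atom only at the left endpoint of its support. The limit distribution function is therefore continuous. The uniform convergence follows from Pólya's theorem. The coverage statement follows by the usual quantile argument, as in Proposition 2 of Csörgő and Mason (1989), applied after subtracting $J_wa_n$. □

## 4. Examples: Bands, subsamples and matchings

EXAMPLE 1. Let $P$ be uniform and $w\equiv1$. Then $J(A)\le1$, with equality only when $h_A\equiv1$. For a standard normal variable $\zeta$, Theorem 3.1 becomes

$$(D_n^+-a_n,\ D_n^--a_n)\to_{\mathscr D}(\zeta/2,-\zeta/2),\qquad D_n-a_n\to_{\mathscr D}|\zeta|/2.$$

The limiting fluctuation comes entirely from the number of observations below the antidiagonal.

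EXAMPLE 2. The statistics (1.2) are unchanged by strictly increasing transformations of the coordinates. The theorems therefore apply to any law on $\mathbb R^2$ that such transformations carry to a density satisfying (1.1). Applying the Cauchy distribution function to each coordinate shows that this includes all nonsingular bivariate normal laws and their finite mixtures.

A nonincreasing function $\psi$ with values in $[0,1]$ can be written as $\int_0^11\{\psi>r\}\,dr$. Hence, for $w\equiv1$, the event (1.3) is the same as

$$\Bigl|\int\psi\,dP-\int\psi\,dP_n\Bigr|\le c_{m,n}n^{-1/2}\quad\text{for all such }\psi.$$

Nondecreasing functions are covered by passing to $1-\psi$.

EXAMPLE 3. A common precaution in nonregular problems is to use a smaller resample. Here it can destroy the coverage. Assume (1.1), and form $D_{m,n}$ from $m$ observations drawn without replacement, where $m\to\infty$ and $m\le n^\gamma$ for some $\gamma<1$.

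Unconditionally the subsample is an i.i.d. sample from $P$, and $m^{1/2}\sup|P_n-P|\to_{\Pr}0$. By Theorem 3.1, $D_{m,n}=J_wa_m+O_{\Pr}(1)$. Markov's inequality gives the same for its conditional quantile. But (2.3) gives $a_n^2-a_m^2\ge c\log n$, while $a_n=o(\log n)$ by (2.8). Thus $a_n-a_m\to\infty$, and the coverage tends to zero at every nominal level.

EXAMPLE 4. Some assumption on $P$ is necessary. Let $P$ be uniform on the antidiagonal, and take $w\equiv1$ and $m=n$. Every finite subset of the antidiagonal is the trace of a lower set. Taking suprema over Borel lower sets, $D_n=n^{1/2}$. On the other hand $n^{-1/2}D_{n,n}$ is the proportion of observations omitted from the resample, which tends to $e^{-1}$. The coverage tends to zero.

Nor does Theorem 3.2 extend to the uniform law on $[0,1]^d$ with $d\ge3$. Take $w\equiv1$. In the proof of Lemma 2.1 there are now at most $\exp(C2^{j(d-1)})$ sets $A_j$. Stopping at $2^j\approx k^{1/d}$ gives $E\sup|P_k-P|\le Ck^{-1/d}$. Choosing freely among an antichain of cubes of side about $n^{-1/d}$ gives $D_n\ge cn^{1/2-1/d}$ with probability tending to one [cf. Dudley (1982)].

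Let $m\le n$. For each $l\ge1$, the observations drawn at least $l$ times form, given the draws, an i.i.d. sample. Its expected size is at most $m/l!$. Summing the upper bound over $l$ gives $ED_{m,n}\le Cm^{1/2-1/d}$. If $m/n\to\rho$, Markov's inequality bounds the upper limit of the coverage by $C\rho^{1/2-1/d}/\alpha$. This is less than $1-\alpha$ for small fixed $\rho>0$. The argument does not decide the case $m=n$.

EXAMPLE 5. In the up-right matching problem of Karp, Luby and Marchetti-Spaccamela (1984), two independent samples of size $n$ are drawn from $P$. A point of the first sample may be matched to a point of the second that lies above it and to its right. Let $U_n$ be the number of points of the first sample left unmatched by a maximum matching. By Hall's theorem,

$$U_n=n\sup_{A\in\mathscr L}(P_n'-P_n)(A),$$

where $P_n'$ is the empirical measure of the second sample.

Assume (1.1) and Poissonize both samples, using (A.1) below. Then $(2n)^{-1/2}U_n$ equals, up to $o_{\Pr}(1)$, the supremum of $Z^\circ$ with intensity $2nf$ and symmetric marks $\pm1$. Also $a_{2n}-a_n\to0$ by (2.8). Lemma 3.3 with $w\equiv1$ gives

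$$(2n)^{-1/2}U_n-J_1a_n\to_{\mathscr D}\max_{\mathscr O}G.$$

In particular, for uniform samples,

$$\frac{U_n-(2n)^{1/2}a_n}{n^{1/2}}\to_{\mathscr D}N(0,\tfrac12).\tag{4.1}$$

## 5. The centering constants

Rhee and Talagrand (1988) proved that for uniform samples $U_n$ lies between two positive constant multiples of $n^{1/2}(\log n)^{3/4}$, with probability tending to one. By (4.1), for large $n$,

$$c(\log n)^{3/4}\le a_n\le C(\log n)^{3/4}.\tag{5.1}$$

We now show that the ratio converges.

THEOREM 5.1. *There is a constant $0<c_*<\infty$ such that $a_n/(\log n)^{3/4}\to c_*$. Consequently, under (1.1),*

$$\frac{D_n}{(\log n)^{3/4}}\to_{\Pr}c_*J_w,\qquad\frac{U_n}{n^{1/2}(\log n)^{3/4}}\to_{\Pr}2^{1/2}c_*J_1.$$

Write $\ell(B)$ for $J(B)$ when $f\equiv1$. For a polygon this is $\sum_i|R_i|^{1/2}$, as in Section 2. For $v>0$ put

$$\Gamma_k(v)=E\sup_B\{W(B)-v(1-\ell(B))\}\ge0,$$

where $B$ ranges over all lower sets whose path is linear on each of the $2^k$ equal subintervals of $[-1,1]$. The nodes are not rounded.

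LEMMA 5.1. *The function $v^{1/3}\Gamma_k(v)$ is nondecreasing in $v$.*

PROOF. For $0<\tau\le1$, let $B_\tau$ have the path $1+\tau(h_B-1)$. Comparing covariances shows that the processes $W(B_\tau)-W(T)$ and $\tau^{1/2}(W(B)-W(T))$ have the same law. Convexity of $1-(1-x)^{1/2}$ gives $1-\ell(B_\tau)\le\tau^2(1-\ell(B))$. Therefore

$$\Gamma_k(v\tau^{-3/2})\ge\tau^{1/2}\Gamma_k(v),$$

which is the assertion. □

LEMMA 5.2. *If $k$ is large and $k\le v(N)\le4k$, then*

$$|v(2^kN)-v(N)-\Gamma_k(v(N))|\le Ck^{1/2}.$$

PROOF. Put $v=v(N)$, $K=2^k$ and

$$\Xi=\max_{B\in\mathscr P_k}\{W(B)+v\ell(B)\}.$$

Rounding a polygon in the definition of $\Gamma_k$ changes $\ell$ by $O(K^{-1/2})$. It removes $K$ convex quadrilaterals, each of area at most $CK^{-3}$. By Dudley's entropy bound, the expected supremum of $|W|$ over such quadrilaterals is at most $Ck^{1/2}K^{-3/2}$. Hence

$$E\Xi=v+\Gamma_k(v)+O(1).\tag{5.2}$$

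By (2.8), $v(KN)\le Ck$ and $v(4kN)\le v+C\log k$. For each of the at most $CK^4$ pairs $(R,H)$ arising from $\mathscr P_k$, consider the variables

$$W(T_R),\qquad\sup_{A\in\mathscr S_{KN}}W(A\cap H),\qquad M_{N'}(R)-|R|^{1/2}v(N'),$$

with $N'\in\{N,4kN,KN\}$. Let $\Theta$ be the largest of all their absolute values. The middle variable has mean between $0$ and $CK^{-3/2}v(KN)$, by (2.9) and Jensen's inequality. The others have mean zero. Thus (2.2) gives $E\Theta\le Ck^{1/2}/K$.

Refining each rectangle of $B\in\mathscr P_k$ by a staircase gives

$$M_{KN}\ge W(\underline B)+\sum_iM_N(R_i)\ge W(B)+v\ell(B)-2K\Theta.$$

Conversely, let $A\in\mathscr S_{KN}$ and $B=\pi_kA$. Let $N_i$ be the number of outer corners of $A$ in the interior of $R_i$. Up to null sets, the remaining corners contribute at most two quadrants to $A\cap R_i$, so this trace belongs to $\mathscr S_{N_i+3}(R_i)$. Since $\sum_iN_i<KN$, at most $K/k$ indices have $N_i>kN$. Use $N'=KN$ for these indices and $N'=4kN$ for the others. By (2.9) and (2.10),

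$$W(A)\le W(B)+v(4kN)\ell(B)+v(KN)/k+3K\Theta.$$

We have shown that $|M_{KN}-\Xi|\le C\log k+3K\Theta$. Take expectations and use (5.2). □

PROOF OF THEOREM 5.1. For integers $s,k\ge1$ put

$$\varphi(s)=v(2^s),\qquad F(s)=\tfrac34\varphi(s)^{4/3}+s,\qquad\rho(s,k)=\frac{F(s+k)-F(s)}k.$$

Let $I_k=\{s:k\le\varphi(s)\le4k\}$. For $s\in I_k$, (2.4) gives $0\le\varphi(s+k)-\varphi(s)\le Ck^{5/6}$. The mean value theorem and Lemma 5.2 then yield

$$\rho(s,k)=\bigl(1+O(k^{-1/6})\bigr)\Bigl\{1+\frac{\varphi(s)^{1/3}\Gamma_k(\varphi(s))}k\Bigr\}.$$

By Lemma 5.1,

$$\rho(s',k)\ge(1-Ck^{-1/6})\rho(s,k)\qquad\text{for }s\le s'\text{ in }I_k.\tag{5.3}$$

Let $s_i$ be the least $s$ with $\varphi(s)\ge2^i$, and put $\rho_i=\rho(s_i,2^i)$. For large $i$, (2.4) shows that all integers from $s_i$ to $s_{i+1}+2^i$ belong to $I_{2^i}$. Also, $\rho_{i+1}$ is the average of $\rho(s_{i+1},2^i)$ and $\rho(s_{i+1}+2^i,2^i)$. Thus (5.3) gives

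$$(1-C2^{-i/6})\rho_i\le\rho(s,2^i)\le\frac{\rho_{i+1}}{1-C2^{-i/6}},\qquad s_i\le s\le s_{i+1}.\tag{5.4}$$

The errors are summable, so $\rho_i$ has a limit $\rho\in[1,\infty]$.

Put $k(s)=2^i$ for $s_i\le s<s_{i+1}$. By (5.4), $\rho(s,k(s))\to\rho$. By (2.8), $k(s)\le\varphi(s)=o(s)$. Sum the increments of $F$ along the iterates of $s\mapsto s+k(s)$, and use the monotonicity of $F$ between iterates. This gives $F(s)/s\to\rho$.

Since $v$ is monotone, $a_n/(\log n)^{3/4}$ therefore has a limit in $[0,\infty]$. By (5.1) the limit is finite and positive. The remaining assertions follow from Theorem 3.1 and Example 5. □

## APPENDIX

**Passage from the sampling schemes to Poisson noise.** Assume (1.1). For i.i.d. marks independent of the observations, put

$$\Psi_k(A)=\sum_{i=1}^k\xi_i\{1_A(X_i)-P(A)\}.$$

If $\nu$ is an independent Poisson variable of mean $t$, then $t^{-1/2}\Psi_\nu$ is exactly the process $Z^\circ$ with parameters $(t,f,\xi)$. By Jensen's inequality, $E\sup|\Psi_k|$ is nondecreasing in $k$. A Poisson variable of integer mean $k$ is at least $k$ with probability at least $1/2$. Hence Lemma 2.1 gives

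$$E\sup_{\mathscr L}|\Psi_k|\le C\|\xi\|_{2,1}k^{1/2}\log(2+k).\tag{A.1}$$

PROPOSITION. *Under the assumptions of Theorems 3.1 and 3.2, let $Y_n$ be $\alpha_n$, $\alpha_{m,n}$ or the process (3.1). On a suitable probability space there is a noise $Z$ with parameters $(n,f,\xi')$, with $\xi'$ admissible for large $n$, such that*

$$\sup_{\mathscr L}|Y_n-Z^\circ|\to_{\Pr}0.$$

PROOF. First consider $n^{-1/2}\Psi_n$, where $E\xi^2=1$ and $Ee^{c|\xi|}\le C$. The law of $\xi$ may depend on $n$. Round $\xi1\{|\xi|\le\lambda^2/2\}$ towards zero to a multiple of $\lambda^{-2}$, and divide the result by its $L^2$ norm. This produces an admissible mark $\xi'$ with

$$|\xi-\xi'|\le C\lambda^{-2}(1+\xi^2).$$

By (A.1), replacing $\xi$ by $\xi'$ changes the process uniformly by $O_{\Pr}(\lambda^{-1})$. Replacing the number of summands by an independent Poisson variable of mean $n$ changes it by $O_{\Pr}(n^{-1/4}\lambda)$, again by (A.1). The conclusion thus holds for $n^{-1/2}\Psi_n$. Taking $\xi\equiv1$ covers $\alpha_n$.

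If $E\xi=0$, the process (3.1) differs from $n^{-1/2}\Psi_n$ by

$$\Bigl(n^{-1/2}\sum_{i\le n}\xi_i\Bigr)(P_n-P),$$

which is uniformly $O_{\Pr}(n^{-1/2}\lambda)$. This covers (3.1), also for laws depending on $n$ as above.

Finally, in Efron's scheme replace the number $m$ of draws by an independent Poisson variable $\mu$ of mean $m$. The numbers $N_i$ of times the observations are drawn are then independent Poisson variables of mean $\rho=m/n$, independent of the sample. The process

$$m^{-1/2}\sum_{l\le\mu}\{1_A(\tilde X_l)-P_n(A)\},$$

where the $\tilde X_l$ are the draws, equals (3.1) with $\xi_i=(N_i-\rho)/\rho^{1/2}$. These marks have uniformly bounded exponential moments.

It remains to control the $k=|\mu-m|$ added or deleted draws. Given $k$, the expected number of repetitions among them is at most $k^2/n$. The observations with distinct indices form an i.i.d. sample from $P$. By (A.1), the conditional expected supremum of the sum over these draws, centered at $P_n$, is at most

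$$Ck^{1/2}\log(2+k)+k^2/n+Ckn^{-1/2}\lambda.$$

Since $Ek^2=m$, this is $o_{\Pr}(m^{1/2})$. □

## REFERENCES

BLUM, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* **26** 527–529.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

CASTELLE, N. and LAURENT-BONVALOT, F. (1998). Strong approximations of bivariate uniform empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **34** 425–480.

CHENG, X., OTTO, F. and PALMIERI, M. (2026). Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

CHENG, X., OTTO, F., PALMIERI, M. and WACHTEL, A. (2026). A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Process. Appl.* **126** 3632–3651.

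COFFMAN, E. G., JR. and SHOR, P. W. (1991). A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. *SIAM J. Discrete Math.* **4** 48–57.

CSÖRGŐ, S. and MASON, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* **17** 1447–1471.

DEUSCHEL, J.-D. and ZEITOUNI, O. (1995). Limiting curves for i.i.d. records. *Ann. Probab.* **23** 852–878.

DING, J. and WIRTH, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* **172** 1781–1811.

DUDLEY, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** 290–330.

DUDLEY, R. M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. verw. Gebiete* **61** 355–368.

EFRON, B. (1979). Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **7** 1–26.

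GINÉ, E. and ZINN, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* **18** 851–869.

HAMMERSLEY, J. M. (1972). A few seedlings of research. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 345–394.

KARP, R. M., LUBY, M. and MARCHETTI-SPACCAMELA, A. (1984). A probabilistic analysis of multidimensional bin packing problems. *Proc. 16th ACM Symp. Theory of Computing* 289–298.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. verw. Gebiete* **32** 111–131.

LEIGHTON, T. and SHOR, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

OTTO, F., PALMIERI, M. and WAGNER, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

REYNAUD-BOURET, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* **126** 103–153.

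RHEE, W. T. and TALAGRAND, M. (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.* **307** 109–125.

SHOR, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* **6** 179–200.

TSIREL'SON, V. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* **20** 847–856.

TUSNÁDY, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.* **8** 53–55.
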